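\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathcal{Q}}

\begin{document}
\title[Exact second-order cone equivalents for TSSP]{Exact Second-Order Cone Equivalents for Two-Stage Stochastic Programs with Continuous Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The generalized adaptive partition-based method replaces a continuous distribution by finitely many conditional means, but a partition that is exact at one first-stage decision usually fails at nearby ones. We ask whether a single finite conic program can be exact at all decisions. For piecewise uniform distributions on polytopes of any dimension, and their affine images, we prove that the expected recourse function is second-order cone representable in two cases. The first is arbitrary fixed recourse with jointly random right-hand sides and costs. The second is simple recourse with a random technology matrix, which includes conditional value-at-risk. The first formulation has polynomial size when the numbers of second-stage rows and of random parameters are fixed. The second turns the choice of an optimal partition into one second-order cone program. Examples show that the conclusion fails for a random recourse matrix, for curved supports and for three stages.
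\end{abstract}

\maketitle

\section{Introduction}

Consider the two-stage stochastic program (TSSP)
\begin{equation}\label{eq:tssp}
\min\{c^\top x+F(x)\mid x\in\mathcal X\},\qquad F(x):=\E[\Q(x,\xi)],
\end{equation}
with second stage
\begin{equation}\label{eq:second}
\Q(x,\xi):=\min\{(q^\xi)^\top y\mid Wy=h^\xi-T^\xi x,\ y\ge0\}.
\end{equation}
The matrix $W$ is deterministic and has $m$ rows, and $\xi=(q^\xi,h^\xi,T^\xi)$ has support $\Omega$. We assume that $\mathcal X$ lies in a polytope $B\subset\R^n$ such that $\Q$ is finite on $B\times\Omega$.

For deterministic costs, the generalized adaptive partition-based method (GAPM) of Ramirez-Pico \& Moreno~\cite{RM} replaces $F$ by the lower bound
\begin{equation}\label{eq:agg}
F_{\mathcal P}(x):=\sum_{P\in\mathcal P}\mathbb P(P)\,\Q(x,\E[\xi|P]),
\end{equation}
where $\mathcal P$ is a finite partition of $\Omega$. Their results show that each $x$ has a partition with $F_{\mathcal P}(x)=F(x)$. However, this partition moves with $x$, and the search for the right one need not end. For instance, if $U$ is uniform on $[0,1]$, the minimum of $x/4+\E(1-xU)_+$ on $[1,2]$ is $1/\sqrt2$, while every partition with rational break points gives a rational bound. This raises a question: can the supremum of \eqref{eq:agg} over \emph{all} partitions be written as one finite conic program?

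Call a distribution \emph{polytopal} if it is a finite mixture of affine images of uniform distributions on simplices. The class contains finite distributions, uniform distributions on polytopes, histograms, triangular distributions, and beta and Dirichlet distributions with integer parameters. It is closed under independent products and affine maps. Call the recourse \emph{separable} if
\begin{equation}\label{eq:sep}
\Q(x,\xi)=\pi_0^\top(h^\xi-T^\xi x)+\sum_{i=1}^I\big(\pi_i^\top(h^\xi-T^\xi x)\big)_+
\end{equation}
for fixed vectors $\pi_i$. Simple recourse and conditional value-at-risk (CVaR) have this form.

Our contribution is the following answer. If $\xi$ is polytopal, then the epigraph of $F$ on $B$ is a projection of a set defined by finitely many linear and second-order cone constraints, in each of these cases:
\begin{enumerate}
\item[(a)] $T^\xi$ takes finitely many values, with arbitrary $W$ and arbitrary dependence among the random data (Theorem~\ref{thm:rhs});
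\item[(b)] the recourse is separable, with both $h^\xi$ and $T^\xi$ random (Theorem~\ref{thm:tech}).
\end{enumerate}
Thus Problem~\eqref{eq:tssp} is exactly a finite second-order cone program (SOCP) when $\mathcal X$ is a polytope, and a mixed-integer SOCP when integrality constraints are added. Cases (a) and (b) are the structures of the two test problems of~\cite{RM}. We do not settle the remaining case, in which nonseparable recourse is combined with a continuously distributed $T^\xi$.

Section~\ref{sec:lit} discusses earlier work, and Section~\ref{sec:main} proves the two theorems. Section~\ref{sec:impl} writes out the first formulation and bounds its size. Section~\ref{sec:ex} gives examples, including a converse, and Section~\ref{sec:concl} concludes.

\section{Literature Review}\label{sec:lit}

Adaptive partitions were developed for finite distributions by Song \& Luedtke~\cite{SL} and extended to continuous ones in~\cite{RM}. Forcier \& Lecl\`ere~\cite{FL} characterized the partitions that are exact at a given point and proved convergence of the method. Evaluating $F$ is \#P-hard for independent uniform data~\cite{HKW}. When $m$ and the number of random parameters are fixed, Buchheim~\cite[Theorem 12]{Bu} uses integration over polytopes to reach accuracy $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$. These algorithms approximate the optimum and do not give a finite reformulation.

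Finite reformulations are known in a few situations. Simple recourse with uniform right-hand sides and deterministic $T$ reduces to one-dimensional integrals and to quadratic programming~\cite{Be,We}. CVaR has a closed form for normal returns~\cite{RU}. The closest general result is that of Forcier, Gaubert \& Lecl\`ere~\cite{FGL}: random costs can be replaced by finitely many scenarios, simultaneously for all $x$, when the constraint data have finite support. Once $h^\xi$ or $T^\xi$ is continuous, $F$ is in general not polyhedral and no such replacement exists.

On the conic side, a convex semialgebraic set need not have a semidefinite representation~\cite{S18}, and the cone of $3\times3$ positive semidefinite matrices has no second-order cone representation~\cite{Fa}. Scheiderer proved that second-order cones suffice for closed convex semialgebraic sets in the plane~\cite{S21}. Sharpening results of Helton \& Nie~\cite{HN}, he also proved this for compact convex semialgebraic sets with Nash-smooth boundary of strictly positive curvature~\cite{S25}. These theorems do not cover $F$, which has many variables, is only finitely differentiable, and has a Hessian that degenerates when a cell of the exact partition disappears.

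We borrow several tools. Lemma~\ref{lem:crit} is a form of the easy direction of the factorization theorem in~\cite{GPT}, stated as a Jensen inequality for linear functionals as in~\cite{La}. Integrating a Hessian certificate along segments comes from~\cite{HN}. Writing a Hessian as a sum over cell boundaries is familiar from semi-discrete optimal transport~\cite{KMT}. The second half of the proof of Proposition~\ref{prop:local} adapts \cite[Proposition 3.5]{S21} and \cite[Lemma 3.12]{S25}. We know of no earlier proof of (a) or (b).

\section{Finite Conic Equivalents}\label{sec:main}

A set is \emph{representable} if it is a projection of the solution set of finitely many linear matrix inequalities of size at most $2\times2$. These are exactly the second-order cone representable sets. A function $f$ is representable on $D$ if $\{(x,\tau)\mid x\in D,\ f(x)\le\tau\}$ is representable.

We use the standard rules of~\cite{BN}. Representability is preserved by nonnegative combinations, affine substitutions, restriction to representable sets, and the perspective $tf(y/t)$ for $t>0$. The inequality $w^k\le a_1\cdots a_k$ in nonnegative variables is representable.

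A \emph{piece} is a nonempty bounded set defined by finitely many linear inequalities, strict or not. Pieces are representable, since $t>0$ holds exactly when $\left(\begin{smallmatrix}t&1\\1&s\end{smallmatrix}\right)\succeq0$ for some $s$. For two points $x,x'$ we always write $\delta:=x'-x$.

\subsection{Relations between Taylor remainders and representations}

The first lemma is the usual disjunctive construction. It lets us work locally.

\begin{lemma}\label{lem:glue}
Let $f$ be convex on a convex set $D=D_1\cup\dots\cup D_r$. If each $D_i$ is bounded and $f$ is representable on it, then $f$ is representable on $D$.
\end{lemma}

\begin{proof}
Discard empty sets. Let the block-diagonal system $A_i+\mathcal L_i(x,\tau,z)\succeq0$, with $\mathcal L_i$ linear, represent $f$ on $D_i$. Every point of the epigraph on $D$ extends to a solution of
\[
(x,\tau,1)=\sum_i(x_i,\tau_i,\lambda_i),\qquad \lambda_i\ge0,\qquad \lambda_iA_i+\mathcal L_i(x_i,\tau_i,z_i)\succeq0 .
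\]
Conversely, take a solution. If $\lambda_i>0$, then $(x_i,\tau_i)/\lambda_i$ lies in the $i$th epigraph. If $\lambda_i=0$, then adding a positive multiple of $(x_i,\tau_i)$ maps that epigraph into itself, so $x_i=0$ and $\tau_i\ge0$. Convexity now gives $x\in D$ and $f(x)\le\tau$.
\end{proof}

\begin{lemma}\label{lem:crit}
Let $D$ be a piece. Suppose there are a map $g$, finitely many vectors $v_j$, and nonnegative functions $\alpha_j,\beta_j$ on $D$ such that
\begin{equation}\label{eq:crit}
f(x')-f(x)-g(x)^\top\delta=\sum_j\alpha_j(x)\beta_j(x')\,(v_j^\top\delta)^2\qquad(x,x'\in D).
\end{equation}
Then $f$ is representable on $D$.
\end{lemma}

\begin{proof}
Take the finite-dimensional space of functions of $x'$ spanned by $1$, the coordinates, $f$, and $\beta_j\,(v_j^\top x')^k$ for $k=0,1,2$. For a linear functional $L$ on this space, impose $x\in D$, $L(1)=1$, $L(x')=x$, $L(f)\le\tau$, and
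\begin{equation}\label{eq:block}
\begin{pmatrix}L(\beta_j)&L(\beta_j\,v_j^\top x')\\ L(\beta_j\,v_j^\top x')&L(\beta_j\,(v_j^\top x')^2)\end{pmatrix}\succeq0\qquad\text{for all }j.
\end{equation}
If $x\in D$ and $f(x)\le\tau$, evaluation at $x$ is such a functional. Conversely, given a solution, apply $L$ to \eqref{eq:crit} with $x$ held fixed. The left side becomes $L(f)-f(x)$, and the right side is nonnegative by \eqref{eq:block}. Hence $f(x)\le\tau$.
\end{proof}

\subsection{Construction for random right-hand sides and costs}

When $T$ is fixed, the walls between the cells of the exact partition move parallel to themselves. Each wall contributes a fixed rank-one matrix to the Hessian of $F$, weighted by an integral over the wall. We need these weights to be nonnegative in an explicit way.

Call a function \emph{elementary} if it is a finite sum of terms $\mathbf 1_R\prod_i\ell_i$, where $R$ is a polytope and the $\ell_i$ are affine functions that are nonnegative on $R$.

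\begin{lemma}\label{lem:elem}
If $w(x,s)$ is elementary on $\R^k\times\R$, then $\int w(x,s)\,ds$ agrees almost everywhere with an elementary function of $x$. The degree increases by at most one.
\end{lemma}

\begin{proof}
Consider one term, with $R$ full-dimensional. The projection of $R$ splits into polytopes with disjoint interiors, over each of which the fiber of $R$ is $[a(x),b(x)]$ with $a,b$ affine. There the integral equals
\[
(b(x)-a(x))\int_0^1\prod_i\Big((1-r)\,\ell_i(x,a(x))+r\,\ell_i(x,b(x))\Big)\,dr .
\]
The functions $b-a$, $\ell_i(x,a(x))$ and $\ell_i(x,b(x))$ are affine and nonnegative there. Expanding the product proves the claim.
\end{proof}

\begin{proposition}\label{prop:hess}
Let $\xi$ be an affine function of a uniform point $u$ in a full-dimensional simplex $\Delta\subset\R^d$, $d\ge1$. Let $T$ be constant and $B$ full-dimensional. Then there are vectors $v_1,\dots,v_J$ and a finite subdivision of $B$ into simplices, on each of which $F$ is a polynomial with
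\begin{equation}\label{eq:hess}
\nabla^2F(x)=\sum_{j=1}^Jw_j(x)\,v_jv_j^\top .
\end{equation}
Each $w_j$ is a polynomial of degree at most $d$, with nonnegative coefficients, in the barycentric coordinates of the simplex.
\end{proposition}

\begin{proof}
Put $f(x,u):=\Q(x,\xi(u))$ on $B\times\Delta$. After deleting redundant rows, $W$ has full row rank. For every basis $W_K$, the entries of $W_K^{-1}(h(u)-Tx)$ and the reduced costs are affine in $(x,u)$. The zero sets of the nonconstant ones cut $B\times\Delta$ into full-dimensional polytopes, which we call regions. A basis that is primal and dual feasible at an interior point of a region remains so on the whole region, and there
\[
f(x,u)=q_K(u)^\top W_K^{-1}(h(u)-Tx).
\]
So $f$ is continuous, and on each region $\nabla_xf$ is an affine function of $u$ alone.

Let $\Gamma_j$ run over the common facets of two regions, and let $(v_j,\tilde v_j)\in\R^n\times\R^d$ be a unit normal of $\Gamma_j$. The two polynomials defining $f$ agree on $\Gamma_j$. Hence, when $\Gamma_j$ is crossed along the normal, $\nabla f$ jumps by $\gamma_j\cdot(v_j,\tilde v_j)$ for a scalar function $\gamma_j$. If $v_j\ne0$, then $\gamma_j$ is affine because the jump of $\nabla_xf$ is affine. It is also nonnegative, because $f$ is convex in the direction $(v_j,0)$.

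Let $\psi(x)$ be smooth with compact support in the interior of $B$. Two integrations by parts in $x$, region by region, give
\begin{equation}\label{eq:parts}
\operatorname{vol}(\Delta)\int F\,\nabla^2\psi\,dx=\sum_{j:\,v_j\ne0}v_jv_j^\top\int_{\Gamma_j}\psi\,\gamma_j\,dS .
\end{equation}
The boundary terms of the first integration cancel by continuity of $f$. The set $B\times\partial\Delta$ contributes nothing, since its normals have no $x$-component.

If $\tilde v_j=0$, then $\Gamma_j$ projects into a hyperplane of $\R^n$. Otherwise, solving its equation for one coordinate of $u$ writes $\Gamma_j$ as an affine graph over a polytope in $\R^n\times\R^{d-1}$. Applying Lemma~\ref{lem:elem} $d-1$ times turns the $j$th integral in \eqref{eq:parts} into $\operatorname{vol}(\Delta)\int\psi\,w_j\,dx$, with $w_j$ elementary of degree at most $d$.

Cut $B$ by the hyperplanes arising from $\tilde v_j=0$ and by the facet hyperplanes of all polytopes occurring in the $w_j$, and triangulate. Inside each simplex, \eqref{eq:hess} holds in the sense of distributions with a polynomial right side. Since $F$ is continuous, it is a polynomial on the closed simplex. Finally, an affine function that is nonnegative on a simplex is a nonnegative combination of the barycentric coordinates.
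\end{proof}

\begin{theorem}\label{thm:rhs}
If $\xi$ is polytopal and $T^\xi$ takes finitely many values, then $F$ is representable on $B$.
\end{theorem}

\begin{proof}
It suffices to treat one component of the mixture, on which $T$ is necessarily constant. Passing to the affine hull of $B$, we may apply Proposition~\ref{prop:hess}. On a simplex of the subdivision, Taylor's formula for the polynomial $F$ gives
\[
F(x')-F(x)-\nabla F(x)^\top\delta=\sum_j(v_j^\top\delta)^2\int_0^1(1-r)\,w_j\big((1-r)x+rx'\big)\,dr .
\]
The barycentric coordinates $b$ satisfy $b((1-r)x+rx')=(1-r)b(x)+r\,b(x')$. Therefore each integral is a nonnegative combination of products of a monomial in $b(x)$ and a monomial in $b(x')$. This is an identity of the form \eqref{eq:crit}, and Lemmas~\ref{lem:crit} and~\ref{lem:glue} finish the proof.
\end{proof}

\subsection{Construction for a random technology matrix}

When $T^\xi$ is random, the walls rotate and $F$ is no longer piecewise polynomial. Fix $N\ge1$, and let $Y_0,Y_1,\dots$ be independent exponential variables of mean one. For $1\le j\le N$ and $e=N-j+1$, define
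\begin{equation}\label{eq:G}
G_j(z_1,\dots,z_j):=\frac1{e!}\,\E\Big(\sum_{i=1}^jz_iY_i\Big)_+^{e}=[z_1,\dots,z_j]\,\zeta_+^N ,
\end{equation}
where the brackets denote a divided difference in $\zeta$. The equality is the Hermite--Genocchi formula~\cite{dB}, because $(Y_1,\dots,Y_j)$ is a uniform point of the standard simplex times an independent gamma variable of shape $j$. The function $G_j$ is convex and positively homogeneous of degree $e$, and it is $C^2$ if $e\ge3$.

On a simplex with $N$ vertices, the mean of the positive part of an affine function is $G_N(z)/N$, where $z$ lists its values at the vertices. Our goal is therefore to represent $G_N$. We first isolate the singularities of these functions.

\begin{lemma}\label{lem:split}
Let $j\le N$ and $p\ge0$, and let exactly the first $r$ coordinates of $z^*\in\R^j$ be zero. Near $(s,z)=(0,z^*)$,
\[
[z_1,\dots,z_j]\,\frac{\zeta_+^N}{\prod_{l=1}^p(1+s_l\zeta)}=R_0(s,z)+\sum_{i=1}^rR_i(s,z)\,G_i(z_1,\dots,z_i),
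\]
where the $R_i$ are rational functions whose denominators do not vanish at $(0,z^*)$.
\end{lemma}

\begin{proof}
By continuity we may take distinct nodes, for which $[z_1,\dots,z_j]\varphi=\sum_i\varphi(z_i)/\prod_{l\ne i}(z_i-z_l)$. The terms with $z_i^*<0$ vanish. The terms with $z_i^*>0$ form the divided difference, at these nodes, of
\[
\zeta^N\Big/\Big(\prod_l(1+s_l\zeta)\prod_{l:\,z_l^*\le0}(\zeta-z_l)\Big).
\]
The remaining terms form $[z_1,\dots,z_r](\zeta_+^N\varrho)$, where $1/\varrho=\prod_l(1+s_l\zeta)\prod_{l>r}(\zeta-z_l)$. By the Leibniz rule~\cite{dB}, this equals $\sum_{i\le r}G_i(z_1,\dots,z_i)\,[z_i,\dots,z_r]\varrho$.

A divided difference of a rational function is a polynomial in the nodes and coefficients, divided by the product of the values of the denominator at the nodes. In each case above, those values are nonzero at $(0,z^*)$.
\end{proof}

A \emph{kernel} on a piece $D$ is a finite sum $\sum_ia_i(x)b_i(x')$ with bounded functions $a_i,b_i$. We call $f$ \emph{tame} on $D$, with data $(g,H)$, if
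\[
f(x')=f(x)+g(x)^\top\delta+\delta^\top H(x,x')\,\delta\qquad(x,x'\in D),
\]
where $g$ is bounded and $H$ is a symmetric matrix of kernels. Such an $f$ is bounded. It is \emph{piecewise tame} on a set that is a finite union of pieces on which it is tame. Restrictions, sums and affine substitutions clearly preserve tameness.

\begin{lemma}\label{lem:tame}
\leavevmode
\begin{enumerate}
\item[(i)] A rational function whose denominator does not vanish on a closed box is tame there, with $H$ continuous and $H(x,x)=\frac12\nabla^2f(x)$.
\item[(ii)] If $f_1,f_2$ are tame, so is $f_1f_2$, and its matrix $H$ is the symmetric part of
\[
f_1(x)H_2+f_2(x)H_1+(g_1(x)+H_1\delta)(g_2(x)+H_2\delta)^\top .
\]
\item[(iii)] If $f$ is tame on $D$, then $t^2f(y/t)$ is tame on $\{(t,y)\mid0<t\le1,\ y/t\in D\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $A$ is the denominator, the first-order Taylor remainder is a polynomial in $(x,\delta)$ divided by $A(x)^2A(x')$. This polynomial has no terms of degree less than two in $\delta$.

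(ii) Multiply the two identities $f_i(x')=f_i(x)+(g_i(x)+H_i\delta)^\top\delta$.

(iii) Write the two points as $(t,t\theta)$ and $(t',t'\theta')$, and their difference as $(\delta_t,\delta_y)$. Put $\eta:=t'(\theta'-\theta)=\delta_y-\theta\delta_t$. With $f$ and $g$ evaluated at $\theta$ on the right,
\[
t'^2f(\theta')=t^2f+\big(2tf\delta_t+t\,g^\top\eta\big)+\big(f\delta_t^2+\delta_t\,g^\top\eta+\eta^\top H(\theta,\theta')\eta\big).
\]
The vector $\eta$ is linear in $(\delta_t,\delta_y)$, and its coefficients are bounded functions of the first point.
\end{proof}

\begin{lemma}\label{lem:Gtame}
For $j\le N-1$, the function $G_j$ is piecewise tame on $[-1,1]^j$.
\end{lemma}

\begin{proof}
We use induction on $j$. A point $z^*$ on a facet of the cube has fewer than $j$ zero coordinates, and $G_j$ is symmetric. By Lemma~\ref{lem:split} with $p=0$, the induction hypothesis and Lemma~\ref{lem:tame}(i)--(ii), $G_j$ is piecewise tame on a small box around $z^*$. For $j=1$ no induction hypothesis is needed. By compactness, $G_j$ is piecewise tame on each facet.

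Every nonzero point of the cube is $tz$ with $0<t\le1$ and $z$ on a facet. Since $G_j(tz)=t^{e-2}\cdot t^2G_j(z)$ with $e\ge2$, Lemma~\ref{lem:tame}(ii)--(iii) applies. The origin is a piece by itself.
\end{proof}

\begin{proposition}\label{prop:local}
Let $f=R_0+\sum_{i=1}^rR_if_i$ near $0\in\R^k$, where the $R_i$ are rational with denominators that do not vanish at $0$. Suppose each $f_i$ is $C^2$, positively homogeneous of degree at least three, and piecewise tame on $[-1,1]^k$. If $\nabla^2f(0)\succ0$, then $f$ is representable on $[-\varepsilon,\varepsilon]^k$ for all small $\varepsilon>0$.
\end{proposition}

\begin{proof}
The function $f$ is convex near $0$. Write the unit cube as a finite union of pieces $D$ on which all $f_i$ are tame. By Lemma~\ref{lem:glue}, it suffices to represent $f$ on each $\varepsilon D$.

If $f_i$ has degree $e$ and data $(g,H)$ on $D$, then it has data $\varepsilon^{e-1}g(x/\varepsilon)$ and $\varepsilon^{e-2}H(x/\varepsilon,x'/\varepsilon)$ on $\varepsilon D$. These data, and $f_i$ itself, are $O(\varepsilon)$. By Lemma~\ref{lem:tame}(i)--(ii), $f$ is tame on $\varepsilon D$ with a matrix $H$ that tends uniformly to $H^*:=\frac12\nabla^2f(0)$ as $\varepsilon\to0$.

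In the space of symmetric matrices, choose a simplex with positive definite vertices $H_l$ and with $H^*$ in its interior. Then $H=\sum_l\omega_l(x,x')H_l$. The barycentric coordinates $\omega_l$ are affine in $H$, so they are kernels. For small $\varepsilon$ they are bounded below by some $\kappa>0$.

Write one of them as $\omega=a(x)^\top b(x')$, with $a,b$ bounded maps into $\R^J$ and $\|b\|_\infty\le1$. Take a grid of mesh $\kappa/J$ in $\R^J$, and express $a(x)$ as a convex combination $\sum_i\alpha_i(x)a^i$ of the vertices of a grid cube containing it. Only finitely many vertices occur, and each satisfies $(a^i)^\top b(x')\ge\kappa-J\cdot\kappa/J=0$ for all $x'$. Hence $\omega$ is a finite sum of products $\alpha_i(x)\beta_i(x')$ of nonnegative functions. Since each $H_l$ is a sum of matrices $vv^\top$, Lemma~\ref{lem:crit} applies.
\end{proof}

Proposition~\ref{prop:local} does not yet cover $G_N$, whose curvature degenerates as the wall approaches a face of the simplex. We remove the degeneracy by factoring out a convex monomial. The factor that remains becomes strongly convex after a shift and a square-root substitution.

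\begin{theorem}\label{thm:tech}
The function $G_N$ is representable on $\R^N$. Consequently, if $\xi$ is polytopal and the recourse is separable, then $F$ is representable on $\R^n$.
\end{theorem}

\begin{proof}
By \eqref{eq:sep}, $F$ is an affine function plus a nonnegative combination of functions $G_N$ composed with affine maps. So it is enough to treat $G:=G_N$.

\emph{Step 1: localization.} It suffices to cover $\R^N$ by finitely many convex cones on which $G$ is representable. Indeed, Lemma~\ref{lem:glue} then represents $G$ on the unit cube, and the perspective extends the representation to $\R^N$ by homogeneity.

Since $G(z)-G(-z)=\sum_iz_i$, we need only cover the points with $\max_iz_i\le-\min_iz_i$. On $\{z\le0\}$ we have $G=0$. Up to a permutation, every other such point is $t(1,\vartheta)$ with $t>0$ and $\vartheta$ in the compact set
\[
\Theta:=\{\vartheta\in[-\infty,1]^{N-1}\mid\min\nolimits_i\vartheta_i\le-1\}.
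\]
Fix a point of $\Theta$. Let $p\ge0$ of its coordinates be $-\infty$, and let the others form $\theta^*\in\R^k$, where $k=N-1-p$. By compactness, it suffices to represent $G$, for some $\varepsilon>0$, on
\[
C_\varepsilon:=\{(t,y,-a)\in\R\times\R^k\times\R^p\mid t>0,\ \|y/t-\theta^*\|_\infty\le\varepsilon,\ a_i\ge t/\varepsilon^2\ \ \forall i\}.
\]

\emph{Step 2: factorization.} Put $\theta=y/t$ and $s_i=t/a_i$. In \eqref{eq:G}, the terms of the negative nodes $-1/s_i$ vanish, and $1/(\zeta+1/s_i)=s_i/(1+s_i\zeta)$. Hence
\begin{equation}\label{eq:factor}
G(t,y,-a)=\frac{t^{p+1}}{a_1\cdots a_p}\,\Phi(s,\theta),\qquad
\Phi(s,\theta):=[1,\theta_1,\dots,\theta_k]\,\frac{\zeta_+^N}{\prod_i(1+s_i\zeta)} .
\end{equation}
By the definition of $\Theta$, at most $N-2$ coordinates of $\theta^*$ are zero. Lemma~\ref{lem:split} therefore gives $\Phi=R_0+\sum_iR_iG_i$ near $(0,\theta^*)$, where every $G_i$ has degree at least three. By Lemma~\ref{lem:Gtame}, $\Phi$ has the form required in Proposition~\ref{prop:local}, centered at $(0,\theta^*)$. In particular it is $C^2$. Moreover, $\Phi(0,\theta)=G_{k+1}(1,\theta)>0$.

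\emph{Step 3: curvature in $\theta$.} We claim that $\Phi(0,\theta)^{1/(p+1)}$ has positive definite Hessian at $\theta^*$. Fix a direction $\eta\ne0$, and put $Z=Y_0+\sum_i\theta_i^*Y_i$ and $V=\sum_i\eta_iY_i$.

If $p\ge1$, then by \eqref{eq:G} the second derivative along $\eta$ is a positive multiple of
\[
\E[Z^{p+1};Z>0]\;\E[Z^{p-1}V^2;Z>0]-\E[Z^pV;Z>0]^2 .
\]
This is positive by the Cauchy--Schwarz inequality. Equality would make the nonzero linear forms $Z$ and $V$ proportional, but only $Z$ involves $Y_0$.

If $p=0$, integrate out $Y_0$ first. The derivative of $r\mapsto\E(Y_0+r)_+$ is $\min\{1,\exp r\}$. With $Z':=Z-Y_0$, the second derivative along $\eta$ is thus $\E[V^2\exp Z';Z'<0]$. Some $\theta_i^*$ is negative, so $Z'$ has a density and is negative with positive probability. The claim follows.

\emph{Step 4: curvature in all variables.} Choose $M>0$ such that $\partial_{s_i}\Phi+M\Phi>0$ at $(0,\theta^*)$ for all $i$. Define
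\[
\Psi(\sigma,\theta):=\Phi(\sigma_1^2,\dots,\sigma_p^2,\theta)\prod_{i=1}^p(1+M\sigma_i^2),\qquad \nu:=\Psi^{1/(p+1)} .
\]
Near $(0,\theta^*)$, the function $\nu$ is nondecreasing in each $\sigma_i\ge0$. Its Hessian at that point is block diagonal, with a positive diagonal block in $\sigma$ and the block of Step 3 in $\theta$. So it is positive definite.

We claim that $\nu$ is representable on a small cube around $(0,\theta^*)$. For $p=0$ this is Proposition~\ref{prop:local}. For $p\ge1$, let $w^*:=\nu(0,\theta^*)$ and $\Lambda(w,\sigma,\theta):=\Psi(\sigma,\theta)/w^p$. This function also has the form required in Proposition~\ref{prop:local}. Its second differential at $(w^*,0,\theta^*)$ is
\[
(p+1)\,d^2\nu+\frac{p(p+1)}{w^*}\,(d\nu-dw)^2,
\]
which is positive definite. Thus $\Lambda$ is representable on a cube of some radius $\varepsilon_1<w^*$. Take $\varepsilon\le\varepsilon_1$ so small that the monotonicity above and $|\nu-w^*|\le\varepsilon_1$ hold on the $\varepsilon$-cube. There, $\nu\le\tau$ holds exactly when some $w$ satisfies $|w-w^*|\le\varepsilon_1$ and $\Lambda(w,\sigma,\theta)\le w\le\tau$. This proves the claim.

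\emph{Step 5: assembly.} Since $a_i(1+Ms_i)=a_i+Mt$, equation \eqref{eq:factor} reads
\[
G(t,y,-a)=\frac{\big(t\,\nu(\sqrt{s_1},\dots,\sqrt{s_p},\theta)\big)^{p+1}}{\prod_i(a_i+Mt)} .
\]
On $C_\varepsilon$, therefore, $G\le\tau$ holds exactly when $\tau\ge0$ and there are $\rho\in\R^p$ and $w\ge0$ with
\[
0\le\rho_i\le\varepsilon t,\qquad t^3\le\rho_i^2a_i,\qquad t\,\nu(\rho/t,y/t)\le w,\qquad w^{p+1}\le\tau\prod_i(a_i+Mt).
\]
For one direction take $\rho_i=t\sqrt{s_i}$. For the other, the second constraint gives $\rho_i/t\ge\sqrt{s_i}$, and $\nu$ is nondecreasing in these arguments. All four constraints are representable.
\end{proof}

We can now make the partition a decision variable. A cell $P$ enters \eqref{eq:agg} only through $z(P):=(\mathbb P(P),\E[\xi\mathbf 1_P])$. Let $\mathcal Z$ be the set of these vectors over all measurable $P$. For an atomless distribution, $\mathcal Z$ is the lift zonoid of Koshevoy \& Mosler~\cite{KM}.

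\begin{corollary}\label{cor:part}
If $\xi$ is polytopal and atomless, then $\mathcal Z$ is representable. Suppose also that $\mathcal X$ is a nonempty polytope and that \eqref{eq:sep} holds. Then one SOCP yields vectors $z(P_1),\dots,z(P_I)$ such that, for the partition $\mathcal P$ generated by $P_1,\dots,P_I$, the minimum of $c^\top x+F_{\mathcal P}(x)$ on $\mathcal X$ equals the optimal value of \eqref{eq:tssp}.
\end{corollary}

\begin{proof}
By Lyapunov's theorem, $\mathcal Z$ is convex and compact. Its support function is $\E(a+b^\top\xi)_+$, whose epigraph $K$ is a representable cone by Theorem~\ref{thm:tech}. The dual cone $K^*$ is then representable \cite[Proposition 1.7]{S21}, and $\mathcal Z=\{z\mid(-z,1)\in K^*\}$.

Write $\E[\mathbf 1_P\,\pi_i^\top(h^\xi-T^\xi x)]=\ell_i(x,z(P))$, which is affine in $x$ and linear in $z(P)$. By the minimax theorem, the optimal value of \eqref{eq:tssp} equals
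\[
\max_{z_1,\dots,z_I\in\mathcal Z}\ \min_{x\in\mathcal X}\Big\{c^\top x+\ell_0(x,z(\Omega))+\sum_{i=1}^I\ell_i(x,z_i)\Big\}.
\]
Dualizing the inner linear program gives an SOCP. Let $z_i=z(P_i)$ be optimal. Each $P_i$ is a union of cells of $\mathcal P$, so the expression in braces is at most $c^\top x+F_{\mathcal P}(x)$. Jensen's inequality gives $F_{\mathcal P}\le F$, so the two optimal values agree.
\end{proof}

\section{Implementation of the formulations}\label{sec:impl}

The formulation behind Theorem~\ref{thm:rhs} is explicit. For one component of the mixture, let $S$ run over the simplices of Proposition~\ref{prop:hess}, with barycentric coordinates $b_S$ and polynomials $F_S$. The variables are linear functionals $L_S$ on the polynomials of degree at most $d+2$ in $x'$. Then
\begin{align*}
F(x)=\min\ &\sum_SL_S(F_S)\\
\text{s.t. }&\sum_SL_S(1)=1,\qquad\sum_SL_S(x')=x,\\
&L_S(b_S^\alpha)\ge0&&\forall S,\ |\alpha|\le d+2,\\
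&L_S\text{ satisfies \eqref{eq:block} with }\beta_j=b_S^\alpha&&\forall S,\ j,\ |\alpha|\le d .
\end{align*}
Indeed, if $L_S(1)=0$, the sign constraints force $L_S=0$. Otherwise they place $L_S(x')/L_S(1)$ in $S$, and the proof of Lemma~\ref{lem:crit} applies to $L_S/L_S(1)$. Convexity of $F$ then shows that the objective is at least $F(x)$, and evaluation at $x$ attains this value.

Suppose that $m$ and $d$ are fixed. Work with $\chi=Tx\in\R^m$, on a box intersected with the feasibility constraints of \eqref{eq:second} at the vertices of $\Delta$. The matrix $W$ has polynomially many bases. All arrangements, projections and triangulations take place in dimension at most $m+d$, and Lemma~\ref{lem:elem} is iterated a bounded number of times. Hence the numbers of variables and constraints are polynomial in $n$, in the number of columns of $W$, and in the number of mixture components.

When the dimensions vary, the hardness result of~\cite{HKW} makes a polynomial-time construction and solution unlikely. The proof of Theorem~\ref{thm:tech} uses compactness and gives no useful size bound. Its representation of $G_N$ depends only on $N$, however, so the size is linear in $I$ and in the number of mixture components when $d$ is fixed.

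\section{Examples}\label{sec:ex}

\subsection{A nonseparable recourse}

Let $F(x)=\E\max\{0,x_1-U_1,x_2-U_2\}$, with $U_1,U_2$ independent and uniform on $[0,1]$. On the triangle $0\le x_1\le x_2\le1$,
\begin{gather*}
F(x)=\tfrac12x_1^2+\tfrac12x_2^2-\tfrac12x_1^2x_2+\tfrac16x_1^3,\\
\delta^\top\nabla^2F(x)\,\delta=(1-x_2)\,\delta_1^2+(1-x_1)\,\delta_2^2+x_1(\delta_1-\delta_2)^2 .
\end{gather*}
The three weights are proportional to the lengths of the three walls of the exact partition. In the Taylor remainder, each weight $w$ becomes $w(x)/3+w(x')/6$. So six blocks \eqref{eq:block} represent $F$ on this triangle.

\subsection{Conditional value-at-risk and a converse}

For returns $r^\xi$ and tail probability $\alpha\in(0,1)$, the CVaR of a portfolio $x$ is $\min_\tau\{\tau+\alpha^{-1}\E(-x^\top r^\xi-\tau)_+\}$~\cite{RU}. By Theorem~\ref{thm:tech}, it is representable for polytopal returns and any number of assets, whether it occurs in the objective or in a constraint. Independent uniform returns are a special case.

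Conversely, one uniform parameter already produces all bounded convex quadratically constrained programs.

\begin{proposition}
Consider the maximization of a linear function over a nonempty bounded set defined by convex quadratic inequalities. Up to an additive constant, it has a Lagrangian dual, with no duality gap, that is a TSSP on $\mathcal X=\R^n_+$ with simple recourse and a single uniform parameter.
\end{proposition}

\begin{proof}
For $U$ uniform on $[0,1]$, we have $\mathcal Z=\{(p,\mu)\mid p^2/2\le\mu\le p-p^2/2\}$. Write each constraint as a sum of squares of affine functions bounded above by an affine function. For large $\kappa$, each variable and each squared affine function can be written on the feasible set as $\kappa(2p-1)$, with its own pair $(p,\mu)\in\mathcal Z$.

Replace every $p^2$ by $2\mu$. This preserves the feasible set in the original variables, because $2\mu\ge p^2$ and equality is allowed. The problem becomes $\max\{\gamma^\top z\mid Az\le b,\ z\in\mathcal Z^I\}$ plus a constant. Since $\mathcal Z$ is compact and convex, this maximum equals
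\[
\inf_{x\ge0}\Big\{b^\top x+\sum_{i=1}^I\E\big(\alpha_i(x)+\beta_i(x)U\big)_+\Big\},
\]
where $(\alpha_i(x),\beta_i(x))$ is the $i$th block of $\gamma-A^\top x$.
\end{proof}

\subsection{Problems with no finite conic equivalent}

Every function with a semidefinite representation is semialgebraic. The following expected costs are not.

\subsubsection*{Random recourse} Let $w$ be uniform on $[1,2]$ and $\Q=\min\{y\ge0\mid wy\ge x-w\}$. Then $F(x)=x\ln x-x+1$ on $[1,2]$.

\subsubsection*{Curved support} Let $h$ be uniform on the unit disc and $F(x)=\E(x-h_1)_+$. Then $F'(x)=\frac12+\frac1\pi(x\sqrt{1-x^2}+\arcsin x)$ on $[-1,1]$.

\subsubsection*{Three stages} For $z\ge0$ and $U$ uniform on $[0,1]$,
\[
\min_{s\ge\max\{1,z\}}\big\{s/2+\E(1-sU)_++\E(z-sU)_+\big\}=\sqrt{1+z^2}.
\]
Let $z=x+U'$, where $x\ge0$ and an independent uniform $U'$ is observed before $s$ is chosen. The expected cost is $\int_0^1\sqrt{1+(x+u)^2}\,du$. It differs from an algebraic function by $\frac12(\operatorname{arsinh}(x+1)-\operatorname{arsinh}x)$, which is the logarithm of a nonconstant algebraic function.

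\section{Conclusions}\label{sec:concl}

For polytopal distributions, the infinite family of aggregated problems behind GAPM collapses to one finite second-order cone program. This holds for any fixed recourse with random right-hand sides and costs, and for separable recourse with a random technology matrix. The equivalence is valid at every first-stage decision, so it is unaffected by integrality or by additional constraints. The formulations can be large, and we make no claim that they are faster than adaptive refinement in practice.

Two questions remain open. The first is how small a representation of $G_N$ can be. The second is whether $\int_\Delta\max_k\ell_k(u)\,du$ is representable as a function of the coefficients of three or more affine functions $\ell_k$ on a simplex $\Delta$ of arbitrary dimension. A positive answer would extend Theorem~\ref{thm:tech} to every fixed recourse with deterministic costs.

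\end{document}
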